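# Sharp Asymptotics for the Minimal Dimension of Non-degenerate Martingale Laws, with an Application to Outperformance Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how singular the terminal law of an Itô martingale can be when only a lower and an upper bound on its volatility are known. In $\mathbb R^n$, for constant bounds with ratio $\kappa$, let $d_n(\kappa)$ be the infimum of the Hausdorff dimensions of the sets that such laws can charge. We show that $d_n(\kappa)\sim\gamma_n\log\kappa/\kappa$ as $\kappa\to\infty$, with an explicit constant ($\gamma_1\approx1.043$), and that $n-d_n(\kappa)$ has exact order $(\kappa-1)^2$ as $\kappa\to1$. In one dimension, for deterministic time-dependent bounds, we give two integral tests. They are necessary and sufficient for all terminal laws to be atomless and absolutely continuous, respectively. For complete markets with one stock and a traded benchmark, the first test identifies the bounds on the relative Sharpe ratio that guarantee a unique and pure optimal test in the outperformance problem.

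## 1 Introduction

An investor who wants to beat a benchmark $F$ with the largest possible probability faces a hypothesis testing problem [8, 13]. In a complete market with pricing kernel $Z$, the Neyman–Pearson lemma says to hedge the benchmark on an event $\{aZF<1\}$, with the threshold $a$ set by the budget. The solution is therefore governed by the law of $ZF$. An atom produces ties, and a singular part makes the required capital a singular function of the threshold. Absence of atoms is also a key hypothesis in behavioral and non-concave portfolio choice [3, 11].

After an equivalent change of measure, $\log(ZF)$ is a stochastic integral $Y_1=\int_0^1\sigma_t\,dW_t$. Outside smooth Markovian models, often nothing is known about $\sigma$ beyond bounds on its size. Leung, Song and Yang [13, Proposition A.5] prove that $Y_1$ has no atoms when $\sigma$ lies between two positive constants, and they note that mere positivity is not enough. This raises the question:

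> **(Q)** Under given bounds on the volatility, how singular can the law of $Y_1$ be?

Smoothness assumptions on the coefficients yield densities (see e.g. [4]), but bounds alone do not. Fabes and Kenig [6] constructed non-degenerate diffusions with a singular transition probability. Kaufman and Wu [12] showed that parabolic measure can be carried by a set of arbitrarily small dimension. In the other direction, a uniform estimate $\mathbb P\{|Y_1-z|\le r\}\le Kr^\alpha$ forces dimension at least $\alpha$, and the best exponent $\alpha$ is studied in [1, 2, 14]. We know of no earlier determination of how the minimal dimension depends on the bounds.

Our main result, Theorem 2.1, determines this dependence at both ends of the range. For constant bounds with ratio $\kappa$, and in every space dimension $n$,
$$d_n(\kappa)\sim\gamma_n\frac{\log\kappa}{\kappa}\quad(\kappa\to\infty),\qquad n-d_n(\kappa)\asymp(\kappa-1)^2\quad(\kappa\to1).$$
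Uniform small-ball estimates cannot give the first formula, since their exponent is $O(1/\kappa)$ (Appendix A.2). The logarithm has a simple origin. A martingale that aims at a point loses it at rate about $\gamma_n/\kappa$ per scale, and recording the scale at which a loss occurs takes about $\log\kappa$ units of information.

For $n=1$ and deterministic time-dependent bounds, Theorem 3.1 gives necessary and sufficient conditions for all terminal laws to be atomless, and for all of them to have densities. The first condition is the sharp form of [13, Proposition A.5].

Three ideas are borrowed. The control that is slow near a target and fast away from it comes from the small-ball problem [14]. The use of Lévy's zero-one law to exclude atoms follows [13]. Our examples for narrow bands rest on classical facts about lacunary series [17]. In addition, the quadratic loss of dimension has an analogue for quasisymmetric maps [15], and our density test has an analogue in the square Dini condition for elliptic measure [5].

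Section 2 treats constant bounds and Section 3 treats time-dependent ones. Section 4 applies the results to outperformance portfolio optimization, and Section 5 lists what remains open. Two computations are placed in the Appendix.

## 2 The Minimal Dimension of the Terminal Law

Let $W$ be an $n$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The space is allowed to vary. For $\kappa\ge1$, let $\mathcal S_n(\kappa)$ be the class of martingales
$$Y_t=\int_0^t\sigma_r\,dW_r,\quad 0\le t\le1,\qquad I\le\sigma_t\sigma_t^{\top}\le\kappa^2I,$$
with $\sigma$ progressively measurable. Any two positive constant bounds reduce to this case by scaling. We call $\sigma$ *Brownian* if it is adapted to the filtration of $W$. Define
$$\dim\mu:=\inf\{\dim_HE:\ E\text{ Borel},\ \mu(E)>0\},\qquad d_n(\kappa):=\inf_{Y\in\mathcal S_n(\kappa)}\dim\mathrm{Law}(Y_1),$$
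and
$$D_n(r):=r^{1-n}e^{-r^2/2}\int_0^ru^{n-1}e^{u^2/2}\,du,\qquad \gamma_n:=\frac{\sqrt{2/\pi}}{\max_{r>0}D_n(r)}.$$
Throughout, $K$ denotes a positive constant that depends only on $n$ and may change from line to line. The same applies to the constants in $O(\cdot)$. Balls $B(x,r)$ are open, and we write $\gamma=\gamma_n$.

**Theorem 2.1.** *Let $n\ge1$.*

*(i) As $\kappa\to\infty$,*
$$d_n(\kappa)=\frac{\gamma_n}{\kappa}\big(\log\kappa+O(\log\log\kappa)\big).$$
*Moreover, for large $\kappa$ there is $Y\in\mathcal S_n(\kappa)$, with Brownian $\sigma$, such that $Y_1$ lies almost surely in a set of dimension at most $\gamma_n(\log\kappa+K\log\log\kappa)/\kappa$.*

*(ii) For every $\kappa\ge1$, with $k_\kappa:=(\kappa^2-1)/(\kappa^2+1)$,*
$$K^{-1}k_\kappa^2\le n-d_n(\kappa)\le Kk_\kappa^2 .$$

We use two standard facts (see [7]). We have $\dim\mu\ge\beta$ if $\liminf_{r\to0}\log\mu(B(y,r))/\log r\ge\beta$ for $\mu$-a.e. $y$. The same conclusion holds if $\iint|x-y|^{-\beta}\mu(dx)\mu(dy)<\infty$.

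### 2.1 The Probability of Missing a Target

Both bounds in part (i) come from a single test function. For a symmetric matrix $A$, let
$$\mathcal G_Af(x):=\operatorname{tr}(A\nabla^2f(x))+x\cdot\nabla f(x).$$

**Lemma 2.2.** *For each $\kappa\ge1$ there is a radial function $\Phi\in C^2(\mathbb R^n)$, with $\Phi\ge\Phi(0)=0$ and $|\nabla\Phi|\le1$, such that:*

*(a) $\mathcal G_A\Phi\ge1$ whenever $I\le A\le\kappa^2I$.*

*(b) There is a Lipschitz field $\Sigma$ of symmetric matrices with $I\le\Sigma^2\le\kappa^2I$ and $\mathcal G_{\Sigma^2(x)}\Phi(x)\le1+1/\kappa$ for all $x$.*

*(c) $\Phi(x)\le\kappa/\gamma+K+2\log^+|x|$ for all $x$. For large $\kappa$, we have $\Phi(x)\ge\kappa/\gamma-K$ when $|x|=\kappa\log\kappa$.*

The proof is in Appendix A.1. For $z\in\mathbb R^n$ and $\varepsilon\ge0$, put $s_t=1-t+\varepsilon^2$ and $X_t=(Y_t-z)/\sqrt{s_t}$. While $s_t>0$, Itô's formula gives
$$d\Phi(X_t)=\mathcal G_{\sigma_t\sigma_t^\top}\Phi(X_t)\,\frac{dt}{2s_t}+\frac{\nabla\Phi(X_t)\cdot dY_t}{\sqrt{s_t}}.\tag{2.1}$$

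**Lemma 2.3.** *For $Y\in\mathcal S_n(\kappa)$, $z\in\mathbb R^n$ and $0<\varepsilon<1$,*
$$\mathbb P\{|Y_1-z|>\varepsilon\mid\mathcal F_0\}\ge\min\Big\{\frac12,\ \frac{\log(1/\varepsilon)-2\log\kappa-K}{\kappa/\gamma+K+2\log(1/\varepsilon)}\Big\}.$$

*Proof.* We argue conditionally on $\mathcal F_0$. Call the probability $p$, and suppose that $p\le1/2$. Since $\mathbb E|Y_1|\le\sqrt n\,\kappa$, Markov's inequality gives $|z|\le1+2\sqrt n\,\kappa$. By Jensen's inequality, $\mathbb E\log^+|Y_1-z|\le\log\kappa+K$.

By (2.1) and Lemma 2.2(a), we have $\mathbb E\,\Phi((Y_1-z)/\varepsilon)\ge\log(1/\varepsilon)$. Now use $\Phi\le1$ on the closed unit ball, and Lemma 2.2(c) outside it:
$$\log(1/\varepsilon)\le1+p\big(\kappa/\gamma+K+2\log(1/\varepsilon)\big)+2\log\kappa+K.\qquad\Box$$

### 2.2 Wide Bands: The Lower Bound

The next lemma turns a probability $p$ of missing every target into a gain of about $p\log(1/p)$. We shall iterate it along the filtration of $Y$, in the spirit of the local entropy averages of [10].

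**Lemma 2.4.** *Let $p>0$ be sufficiently small, and put $L=\log(1/p)$ and $\vartheta=L^{-2}$. Let $\ell>0$, and let $X$ be a random vector with $\mathbb P\{|X-z|\ge2\ell\}\ge p$ for all $z$. For any probability measure $\pi$ on $\mathbb R^n$, the variable $G:=\min\{1,\pi(B(X,\ell))+p\}$ satisfies*
$$\mathbb E[G^\vartheta]\le1-\vartheta p\,\big(L-\log(3L)-1\big).$$

*Proof.* Suppose first that $\pi(B(z,\ell))\le1-2pL$ for all $z$. Then $G\le1-pL$, so $G^\vartheta\le1-\vartheta pL$.

Otherwise, choose $z$ with $\pi(B(z,\ell))>1-2pL$. On $\{|X-z|\ge2\ell\}$ the balls $B(X,\ell)$ and $B(z,\ell)$ are disjoint. On that event, $G\le3pL=e^{-L'}$, where $L'=L-\log(3L)\in(0,L)$. Hence
$$\mathbb E[G^\vartheta]\le1-p(1-e^{-\vartheta L'})\le1-p\big(\vartheta L'-\tfrac12\vartheta^2L^2\big)\le1-\vartheta p(L'-1).\qquad\Box$$

*Proof of the lower bound in Theorem 2.1(i).* Let $\kappa$ be large, let $Y\in\mathcal S_n(\kappa)$, and let $\mu$ be the law of $Y_1$. Set
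$$\Theta=e^{\log^2\kappa},\qquad t_j=1-\Theta^{-2j},\qquad r_j=\kappa^3\Theta^{-j},\qquad\ell_j=\kappa^2r_{j+1}.$$
We follow the mass of $\mu$ near the current position through
$$U_j:=\int\frac{\mu(dx)}{1+|x-Y_{t_j}|/r_j},\qquad\pi_j(dx):=\frac1{U_j}\,\frac{\mu(dx)}{1+|x-Y_{t_j}|/r_j}.$$
Here $\pi_j$ is an $\mathcal F_{t_j}$-measurable probability measure.

Write $\Delta_j=|Y_{t_{j+1}}-Y_{t_j}|$ and $f(u)=(1+u/r_j)/(1+u/r_{j+1})$. The triangle inequality gives
$$\frac{U_{j+1}}{U_j}\le\Big(1+\frac{\Delta_j}{r_j}\Big)\int f(|x-Y_{t_{j+1}}|)\,\pi_j(dx).\tag{2.2}$$
We have $f\le1$, and $f(u)\le r_{j+1}/u+1/\Theta\le2\kappa^{-2}$ for $u\ge\ell_j$. Also, $\mathbb E[\Delta_j/r_j\mid\mathcal F_{t_j}]\le\sqrt n\,\kappa^{-2}$.

Rescale $[t_j,t_{j+1}]$ to unit length, and apply Lemma 2.3 with
$$\varepsilon=\frac{2\ell_j}{\sqrt{t_{j+1}-t_j}}=\frac{2\kappa^5}{\sqrt{\Theta^2-1}},\qquad\text{so that}\quad\log(1/\varepsilon)=\log^2\kappa+O(\log\kappa).$$
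We obtain
$$\mathbb P\{|Y_{t_{j+1}}-z|\ge2\ell_j\mid\mathcal F_{t_j}\}\ge p:=\frac\gamma\kappa(\log^2\kappa-K\log\kappa).$$
For a regular conditional law of $Y_{t_{j+1}}$, this holds almost surely for all rational $z$. By upper semicontinuity it then holds for all $z$.

For large $\kappa$, both $2\kappa^{-2}$ and $\sqrt n\,\kappa^{-2}$ are at most $p$. The integral in (2.2) is thus at most the variable $G$ of Lemma 2.4. Since $G\le1$ and $(1+u)^\vartheta\le1+\vartheta u$, that lemma yields
$$\mathbb E\big[(U_{j+1}/U_j)^\vartheta\mid\mathcal F_{t_j}\big]\le1-\vartheta h,\qquad h:=p\,\big(L-\log(3L)-2\big).$$
Hence $\mathbb E[U_N^\vartheta]\le e^{-\vartheta hN}$.

Fix $h'<h$. By the Borel–Cantelli lemma, almost surely $U_N\le e^{-h'N}$ and $|Y_1-Y_{t_N}|\le Nr_N$ for all large $N$. For such $N$,
$$\mu(B(Y_1,r_N))\le(N+2)U_N\le(N+2)e^{-h'N}.$$
It follows that $\dim\mu\ge h/\log\Theta$. Since $L=\log\kappa+O(\log\log\kappa)$, we have
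$$\frac h{\log\Theta}=\frac\gamma\kappa\big(\log\kappa+O(\log\log\kappa)\big).\qquad\Box$$

### 2.3 Wide Bands: The Upper Bound

The martingale below aims at a target for as long as it can. When it loses the target, it picks a new one from a coarse lattice.

*Proof of the upper bound in Theorem 2.1(i).* Let $\kappa$ be large, and set
$$R=\kappa\log\kappa,\qquad h=\kappa/\log\kappa,\qquad u(t)=-\tfrac12\log(1-t).$$
Start with $T_0=0$ and $z_0=0$. Given $(T_i,z_i)$, let
$$dY_t=\Sigma(X_t)\,dW_t,\qquad X_t=\frac{Y_t-z_i}{\sqrt{1-t}},$$
up to the first time $T_{i+1}<1$ at which $|X_t|=R$, if there is one. At that time, set $j_{i+1}=\lfloor u(T_{i+1})\rfloor$, and let $z_{i+1}$ be a point of $he^{-j_{i+1}}\mathbb Z^n$ nearest to $Y_{T_{i+1}}$, with a fixed rule for ties. Since $\Sigma$ is Lipschitz, each equation has a strong solution.

*Step 1: the number of restarts.* Just after a restart, $|X|\le2\sqrt n\,h<R$. By Lemma 2.2(c) and $|\nabla\Phi|\le1$, each restart lowers $\Phi(X)$ by at least
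$$\Delta:=\kappa/\gamma-K-2\sqrt n\,h.$$
Let $N_t$ count the restarts up to time $t$. Summing (2.1) over the intervals between restarts, and using Lemma 2.2(b), we get
$$0\le\Phi(X_t)\le(1+1/\kappa)\,u(t)+M_t-N_t\Delta,$$
where $M$ is a continuous martingale with $\langle M\rangle_t\le2\kappa^2u(t)$. In particular, restarts do not accumulate before time $1$. Thus $Y$ is a well-defined element of $\mathcal S_n(\kappa)$, with Brownian $\sigma$.

Moreover, $M_t/u(t)\to0$ as $t\to1$. So, almost surely for all $t$ close to $1$,
$$N_t\le\lambda u(t),\qquad\lambda:=\frac{1+2/\kappa}\Delta=\frac\gamma\kappa\Big(1+O\Big(\frac1{\log\kappa}\Big)\Big).\tag{2.3}$$

*Step 2: the number of possible targets.* We have $|z_i-z_{i-1}|\le2Re^{-j_i}$. Given $z_{i-1}$ and $j_i$, there are therefore at most $Q:=(5\log^2\kappa)^n$ choices for $z_i$.

For an integer $m$, let $\mathcal T_m$ be the set of targets that can be reached under these rules with $N\le\lambda m$ restarts and indices $0\le j_1\le\dots\le j_N\le m$. Using $\binom{m+N}N\le(1+\lambda)^{m+N}\lambda^{-N}$ and $\lambda<1$, we find
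$$\#\mathcal T_m\le\sum_{N\le\lambda m}\binom{m+N}NQ^N\le(m+1)e^{\beta m},$$
where
$$\beta:=(1+\lambda)\log(1+\lambda)+\lambda\log(Q/\lambda)=\frac\gamma\kappa\big(\log\kappa+O(\log\log\kappa)\big).$$

*Step 3: the covering.* Let $t$ be the time at which $u(t)=m$. By (2.3), almost surely for large $m$, the point $Y_t$ is within $Re^{-m}$ of $\mathcal T_m$. Also,
$$\mathbb P\{|Y_1-Y_t|>me^{-m}\}\le n\kappa^2/m^2.$$
Hence $Y_1$ lies almost surely in the set of points that are within $(R+m)e^{-m}$ of $\mathcal T_m$ for all large $m$. This set has Hausdorff dimension at most $\beta$. $\Box$

### 2.4 Narrow Bands

For later use, we let the width of the band depend on time. Fix a Borel function $k:(0,1]\to[0,1]$, and consider martingales with
$$\sigma_t\sigma_t^\top=I+m_t,\qquad\|m_t\|\le k(1-t),\tag{2.4}$$
where $\|\cdot\|$ is the operator norm. For $j\ge0$, put
$$I_j=(4^{-j-1},4^{-j}],\qquad k_j=4^j\int_{I_j}k(s)\,ds\le1,\qquad Q_N=\sum_{j<N}k_j^2 .$$
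Let $G_s$ be the $N(0,sI)$ density, and let $(Y',m')$ be an independent copy of $(Y,m)$. Define
$$g_s(\xi):=e^{-s|\xi|^2/2}\,\mathbb E[e^{i\xi\cdot Y_{1-s}}],\qquad\Lambda_N:=\sup_{4^{-N}\le s\le1}\|g_s\|_2^2<\infty.$$
Note that
$$\|g_s\|_2^2=(2\pi)^n\,\mathbb E\,G_{2s}(Y_{1-s}-Y'_{1-s}).\tag{2.5}$$

**Lemma 2.5.** *There is a constant $K_0=K_0(n)$ such that, under (2.4),*
$$\Lambda_N\le K_0+K_0\sum_{j<N}k_j^2\Lambda_{j+1}.$$
*Consequently, if $K_0k_j^2\le1/2$ for all large $j$, then $\sup_N\Lambda_Ne^{-2K_0Q_N}<\infty$.*

*Proof.* Let $\psi_r(\xi)=\mathbb E[m_{1-r}e^{i\xi\cdot Y_{1-r}}]$, and let $|\psi_r|$ be its Frobenius norm. By Itô's formula,
$$g_s(\xi)=e^{-|\xi|^2/2}-\frac12\int_s^1e^{-r|\xi|^2/2}\,\xi^\top\psi_r(\xi)\,\xi\,dr.$$
Thus, for $s\ge4^{-N}$, we have $|g_s|\le e^{-|\xi|^2/2}+\sum_{j<N}a_jh_j$, where
$$a_j(\xi)=4^{-j}|\xi|^2e^{-4^{-j}|\xi|^2/16},\qquad h_j(\xi)=4^j\int_{I_j}e^{-r|\xi|^2/4}|\psi_r(\xi)|\,dr.$$
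Since $\sum_ja_j^2\le K$, the Cauchy–Schwarz inequality gives $\Lambda_N\le K+K\sum_{j<N}\|h_j\|_2^2$.

Next, $0\le G_r\le2^{n/2}G_{2r}$, so (2.5) implies
$$\int e^{-r|\xi|^2/2}|\psi_r|^2\,d\xi=(2\pi)^n\,\mathbb E\big[\operatorname{tr}(m_{1-r}m'_{1-r})\,G_r(Y_{1-r}-Y'_{1-r})\big]\le Kk(r)^2\|g_r\|_2^2 .$$
By Minkowski's inequality, $\|h_j\|_2^2\le Kk_j^2\Lambda_{j+1}$. This proves the first claim.

Denote its right-hand side by $R_N$. Then $R_{N+1}\le R_N+K_0k_N^2R_{N+1}$. When $K_0k_N^2\le1/2$, this gives $R_{N+1}\le e^{2K_0k_N^2}R_N$. $\Box$

The next lemma shows that $Q_N$ is also the right quantity in the opposite direction.

**Lemma 2.6.** *Let $n=1$, suppose that $Q_N\to\infty$, and put $S_N(y)=\sum_{i<N}k_i\cos(2^iy)$. There are a universal constant $\eta\in(0,1)$ and a Brownian $\sigma$ satisfying (2.4) such that*
$$\mathbb P\{S_N(Y_1)\ge\eta Q_N\}\ge\eta\quad\text{for all large }N.\tag{2.6}$$
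*On the other hand,*
$$\mathrm{Leb}\{y\in[0,2\pi]:S_N(y)\ge\eta Q_N/2\}\le2\pi e^{-\eta^2Q_N/16}.\tag{2.7}$$

*Proof.* Let $\delta\in(0,1/2]$ be a constant to be fixed below, and take
$$\sigma_t=\big(1-\delta k(1-t)\cos(2^jY_t)\big)^{1/2}\qquad\text{when }1-t\in I_j.$$
On each interval the coefficient is Lipschitz in $Y_t$, so there is a strong solution.

Put $b_i(s)=\frac124^ie^{-4^is/2}$. Applying Itô's formula to $e^{-4^i(1-t)/2}\cos(2^iY_t)$ gives
$$S_N(Y_1)=\sum_{i<N}k_ie^{-4^i/2}+M_N+\delta A_N,$$
where $M_N$ is a stochastic integral and
$$A_N=\sum_{i<N}\sum_{j\ge0}k_i\int_{I_j}k(s)b_i(s)\cos(2^iY_{1-s})\cos(2^jY_{1-s})\,ds.$$
The stochastic integral satisfies
$$\mathbb E[M_N^2]\le2\int_0^1\Big(\sum_{i<N}k_i2^ie^{-4^is/2}\Big)^2ds\le4\sum_{i,j<N}k_ik_j2^{-|i-j|}\le KQ_N.$$

Direct estimates give $\int_{I_j}kb_i\le Kk_j2^{-|i-j|}$ and $\int_{I_i}kb_i\ge k_i/4$. Since
$$\sum_{i<N}\sum_{j\ge0}k_ik_j2^{-|i-j|}\le K(Q_N+1),$$
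we have $|A_N|\le K(Q_N+1)$.

Because $|\sigma^2-1|\le\delta$, Itô's formula also yields $|\mathbb E\cos(\xi Y_t)|\le e^{-t\xi^2/2}+\delta$. Every nonzero number of the form $2^i\pm2^j$ has modulus at least $2^{j-1}$. Therefore, for $s\in I_j$,
$$\Big|\mathbb E\big[\cos(2^iY_{1-s})\cos(2^jY_{1-s})\big]-\tfrac12I_{\{i=j\}}\Big|\le\delta+Ke^{-4^j/16}.$$
It follows that $\mathbb E[A_N]\ge Q_N/8-K\delta(Q_N+1)-K$.

Fix a universal $\delta$ so small that $\mathbb E[A_N]\ge Q_N/10$ for large $N$. The bound on $|A_N|$ then gives $\mathbb P\{A_N\ge Q_N/20\}\ge1/K$. Since $M_N/Q_N\to0$ in $L^2$, we obtain (2.6).

For (2.7), separate the even and odd indices by the Cauchy–Schwarz inequality. Then use $e^{vx}\le\cosh v+x\sinh v$ for $|x|\le1$, and the fact that Riesz products with frequency ratio $4$ have mean one [17]. This gives
$$\frac1{2\pi}\int_0^{2\pi}e^{vS_N}\,dy\le\prod_{i<N}\cosh(2vk_i)^{1/2}\le e^{v^2Q_N}.$$
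Markov's inequality with $v=\eta/4$ completes the proof. $\Box$

*Proof of Theorem 2.1(ii).* After dividing $Y$ by $\sqrt{(1+\kappa^2)/2}$, the class $\mathcal S_n(\kappa)$ is described by (2.4) with $k\equiv k_\kappa$. In this case $Q_N=\frac9{16}k_\kappa^2N$.

For the upper bound on $n-d_n$, we may assume $K_0k_\kappa^2\le1/2$, since it is trivial otherwise. Let $s=4^{-N}$ and $D=Y_{1-s}-Y'_{1-s}$. The exponential martingale inequality, applied in the direction of $D$, gives
$$\mathbb P\{|Y_1-Y_1'|\le\sqrt s\}\le\mathbb E\exp\Big(-\frac{((|D|-\sqrt s)^+)^2}{8s}\Big)\le Ks^{n/2}\,\mathbb E\,G_{8s}(D).$$
The characteristic function of $D$ is non-negative, so $\mathbb E\,G_{8s}(D)\le\mathbb E\,G_{2s}(D)$. By (2.5) and Lemma 2.5, the probability $\mathbb P\{|Y_1-Y_1'|\le2^{-N}\}$ is at most a constant times $2^{-nN}e^{2K_0k_\kappa^2N}$. The law of $Y_1$ thus has finite $\beta$-energy for $0<\beta<n-3K_0k_\kappa^2$. Hence $d_n(\kappa)\ge n-3K_0k_\kappa^2$.

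For the reverse bound, let $\kappa>1$ and first take $n=1$. Use the martingale of Lemma 2.6, and put $E_N=\{S_N\ge\eta Q_N\}$ and $E=\limsup_NE_N$. By (2.6), $\mathbb P\{Y_1\in E\}\ge\eta$. Since $|S_N'|\le2^N$, estimate (2.7) shows that, for large $N$, the set $E_N\cap[0,2\pi]$ is covered by $K2^Ne^{-\eta^2Q_N/16}$ intervals of length $2^{-N}$. Therefore $\dim_HE\le1-k_\kappa^2/K$.

For general $n$, add $n-1$ independent Brownian coordinates and use the set $E\times\mathbb R^{n-1}$. $\Box$

**Remark 2.7.** Let $n=1$. By Gyöngy's theorem [9], every $Y\in\mathcal S_1(\kappa)$ has the same marginal laws as a weak solution of $dY_t=\varsigma(t,Y_t)\,dW_t$, for some Borel function $\varsigma$ with values in $[1,\kappa]$. Such solutions are unique in law [16, Exercise 7.3.3]. So $d_1(\kappa)$ is also the infimum of the dimensions of the parabolic measures of $\partial_t+\frac12\varsigma^2\partial_{yy}$ on the line $t=1$.

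## 3 Time-Dependent Volatility Bounds

Now let $n=1$. Fix Borel functions $c$ and $C$ on $[0,1)$ with $0\le c\le C$, $C>0$ and $\int_0^1C^2\,dt<\infty$. We say that $\sigma$ *lies in the band* if $c(t)\le|\sigma_t|\le C(t)$. The smallest and largest remaining variances, and their ratio, are
$$\underline v(t)=\int_t^1c^2\,dr,\qquad\overline v(t)=\int_t^1C^2\,dr,\qquad\rho(t)=\frac{\underline v(t)}{\overline v(t)}.$$
Define
$$J_1:=\int_0^1\sqrt{\rho(t)}\ \frac{C(t)^2}{\overline v(t)}\,dt,\qquad J_2:=\int_0^1\big(1-\rho(t)\big)^2\,\frac{C(t)^2}{\overline v(t)}\,dt.$$

**Theorem 3.1.**

*(i) The law of $Y_1$ is atomless for every $\sigma$ in the band if and only if $J_1=\infty$.*

*(ii) It is absolutely continuous for every $\sigma$ in the band if and only if $J_2<\infty$. In that case it always has a density in $L^2$.*

*When either condition fails, there is a counterexample with Brownian $\sigma$.*

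*Proof of (i).* Note that $J_1=2\int_0^1\underline v^{1/2}\,d(\overline v^{-1/2})$.

Suppose first that $\mathbb P\{Y_1=y\}>0$, and put $M=Y-y$. We show that $J_1<\infty$. On the event $\{M_t^2\ge\overline v(t)\}$, Cantelli's inequality gives $\mathbb P\{M_1=0\mid\mathcal F_t\}\le1/2$. By Lévy's zero-one law and path continuity, almost surely on $\{M_1=0\}$ we have $M_t^2\le\overline v(t)$ for all $t$ near $1$. Hence, for some $t_0<1$, the stopping time
$$\tau:=1\wedge\inf\{t\in[t_0,1):|M_t|\ge2\overline v(t)^{1/2}\}$$
satisfies $\mathbb P\{\tau=1\}>0$. Choose $t_1\in[t_0,1)$ so that $\mathbb P\{\tau=1\mid\tau>t\}\ge3/4$ for all $t\in[t_1,1)$.

Fix such a $t$. Stopping $M^2-\langle M\rangle$ when $|M|$ reaches $\underline v(t)^{1/2}/2$ shows that
$$\mathbb P\Big\{\sup_{[t,1]}|M|\ge\tfrac12\underline v(t)^{1/2}\ \Big|\ \mathcal F_t\Big\}\ge\frac34 .$$
So, given $\{\tau>t\}$, this level is reached during $[t,\tau]$ with probability at least $1/2$. On $\{\tau>t\}$ we have $|M_\tau|=2\overline v(\tau)^{1/2}$, which is zero if $\tau=1$. Doob's maximal inequality now gives
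$$\tfrac14\,\underline v(t)^{1/2}\,\mathbb P\{\tau=1\}\le\mathbb E\big[|M_\tau|\,I_{\{\tau>t\}}\big]=2\,\mathbb E\big[\overline v(\tau)^{1/2}I_{\{t<\tau<1\}}\big].$$
Integrate over $[t_1,1)$ against $d(\overline v^{-1/2})$. By Tonelli's theorem, the right-hand side integrates to at most $2$. Thus $J_1<\infty$.

Conversely, suppose that $J_1<\infty$. Scale so that $\overline v(0)=1$, and define $u_j$ by $\overline v(u_j)=4^{-j}$. By monotonicity, $\sum_j2^j\underline v(u_j)^{1/2}<\infty$.

On each interval $[u_j,u_{j+1}]$, use volatility $C$ until $Y$ is at zero, and volatility $c$ afterwards. Let $F_j$ be the event that $Y$ has a zero in this interval. Each $F_j$ has positive probability. For $j\ge N$,
$$\mathbb E\big[|Y_{u_{j+1}}|\,I_{F_N\cap F_j}\big]\le\underline v(u_j)^{1/2}\,\mathbb P(F_N).$$
The variance available on the next interval is $3\cdot4^{-j-2}$, so the reflection principle gives
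$$\mathbb P(F_{j+1}^c\mid\mathcal F_{u_{j+1}})\le2^{j+1}|Y_{u_{j+1}}|.$$
Therefore
$$\mathbb P\Big(\bigcap_{j\ge N}F_j\Big)\ge\mathbb P(F_N)\Big(1-\sum_{j\ge N}2^{j+1}\underline v(u_j)^{1/2}\Big),$$
which is positive for large $N$. On this event the zeros of $Y$ accumulate at time $1$, so $Y_1=0$. $\Box$

*Proof of (ii).* Scale so that $\underline v(0)+\overline v(0)=2$, and use $s=(\underline v(t)+\overline v(t))/2$ as the new time to maturity. This deterministic time change preserves $J_2$. It turns the band into (2.4), with $k=(C^2-c^2)/(C^2+c^2)$.

In the new clock, $\overline v-\underline v=2\int_0^sk$ and $1\le d\overline v/ds\le2$. Thus $J_2$ is comparable to
$$\int_0^1\Big(\frac1s\int_0^sk(r)\,dr\Big)^2\frac{ds}s.$$
This integral is finite exactly when $\sum_j\big(\sum_{i\ge j}4^{j-i}k_i\big)^2<\infty$. By Young's inequality, that is equivalent to $\sum_jk_j^2<\infty$.

If the series converges, Lemma 2.5 bounds $\|g_s\|_2$ uniformly in $s$. By Fatou's lemma, the characteristic function of $Y_1$ is in $L^2$, so $Y_1$ has a density in $L^2$.

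If the series diverges, use Lemma 2.6. The periodic sets $\{S_N\ge\eta Q_N\}$ have probability at least $\eta$ for large $N$, while their Lebesgue measure per period tends to zero. So the law of $Y_1$ is not absolutely continuous. $\Box$

**Example 3.2.** Let $l(t)=\log(e/(1-t))$ and $q>0$.

1. The band $l(t)^{-q}\le\sigma_t\le1$ excludes atoms if and only if $q\le1$.
2. The band $1\le\sigma_t\le1+l(t)^{-q}$ guarantees a density if and only if $q>1/2$.
3. Every constant band with $0<c<C$ has $J_1=J_2=\infty$. It excludes atoms, as shown in [13], but it allows laws with a singular part.

## 4 Outperformance Portfolio Optimization

Take horizon $1$ and zero interest rate. Consider one stock, with volatility $\nu>0$ and Sharpe ratio $\theta$:
$$dS_t=S_t\nu_t(\theta_t\,dt+dW_t).$$
We assume that the market is complete, in the sense that $Z=\mathcal E(-\int\theta\,dW)_1$ is the density of the unique equivalent local martingale measure.

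The benchmark is the terminal value of a self-financing fund with unit initial capital and volatility $\varphi$:
$$F=\mathcal E\Big(\int\varphi\,(\theta\,dt+dW)\Big)_1 .$$
The choices $\varphi=0$, $\varphi=\nu$ and $\varphi=p\nu$ give cash, the stock and a leveraged fund. With the *relative Sharpe ratio* $\alpha:=\varphi-\theta$, we have
$$H:=ZF=\mathcal E\Big(\int\alpha\,dW\Big)_1 .$$

Let $\widetilde V(x)$ be the maximal probability of ending with wealth at least $F$, starting from capital $x$ and keeping wealth non-negative. By [13, Proposition 3.3 and Theorem 3.5],
$$\widetilde V(x)=\sup\{\mathbb E[X]:0\le X\le1,\ \mathbb E[HX]\le x\}=\inf_{a\ge0}\{xa+\mathbb E[(1-aH)^+]\}.$$
For $x\in(0,1)$, let $\hat a(x)>0$ be the smallest minimizer. By the Neyman–Pearson lemma, a test $X$ is optimal exactly when
$$\mathbb E[HX]=x,\qquad X=1\ \text{on }\{\hat aH<1\},\qquad X=0\ \text{on }\{\hat aH>1\}.\tag{4.1}$$
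Finally, let $\chi(a):=\mathbb E[HI_{\{aH<1\}}]$ be the capital required by the threshold $a$.

**Theorem 4.1.** *Let $c,C$ be as in Section 3. Consider all complete markets and benchmarks of the above form with $c(t)\le|\alpha_t|\le C(t)$.*

*(i) If $J_1=\infty$, then in each of them the optimal test is unique and pure for every $x\in(0,1)$, and $\widetilde V$ is strictly concave on $(0,1)$. If $J_1<\infty$, then in one of them there is an interval of capitals on which $\widetilde V$ is affine and a strictly randomized test is optimal.*

*(ii) The function $\chi$ is locally absolutely continuous on $(0,\infty)$ in each of them if and only if $J_2<\infty$.*

*(iii) Let $c$ and $C$ be positive constants, and put $\kappa=C/c$. If $\hat a(x)$ belongs to a Borel set $E$ for a set of capitals of positive Lebesgue measure, then $\dim_HE\ge d_1(\kappa)$. For large $\kappa$, there is such a market in which $\hat a(x)$ lies, for almost every $x\in(0,1)$, in a fixed set of dimension at most $\gamma_1(\log\kappa+K\log\log\kappa)/\kappa$.*

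*Proof.* Define $d\mathbb P'=\mathcal E(\frac12\int\alpha\,dW)_1\,d\mathbb P$. Under $\mathbb P'$, the process $B=W-\frac12\int\alpha\,dt$ is a Brownian motion, and $\log H=\int_0^1\alpha\,dB$. So the law of $\log H$ has the same null sets as a terminal law from the band.

Conversely, let $B$ be a Brownian motion under some $\mathbb P'$, and let $\sigma$ lie in the band and be adapted to the filtration of $B$. On that filtration, set
$$d\mathbb P=\mathcal E\Big(-\frac12\int\sigma\,dB\Big)_1d\mathbb P',\qquad W=B+\frac12\int\sigma\,dt,\qquad\nu=1,\quad\theta=-\sigma,\quad\varphi=0.$$
Martingale representation survives equivalent changes of measure, so this market is complete. It has $\log H=\int_0^1\sigma\,dB$. Thus all the one-dimensional examples of Sections 2 and 3 occur as markets.

(i) If $H$ is atomless, (4.1) determines $X$, and $X$ is an indicator. Suppose that $\widetilde V$ were affine between two capitals. The average of their optimal tests would then be optimal at the midpoint without being pure, a contradiction.

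If $H$ has an atom at $h$, take any $x$ strictly between $\mathbb E[HI_{\{H<h\}}]$ and $\mathbb E[HI_{\{H\le h\}}]$. The test $I_{\{H<h\}}+bI_{\{H=h\}}$ is optimal for a suitable $b\in(0,1)$, and its value is affine in $x$. The claim now follows from Theorem 3.1(i).

(ii) The function $\chi$ is the survival function of $1/H$ under the equivalent probability $H\,d\mathbb P$. Apply Theorem 3.1(ii).

(iii) Here $H$ is atomless, so $\chi(\hat a(x))=x$. The map $\hat a$ therefore sends Lebesgue measure on $(0,1)$ to the law of $1/H$ under $H\,d\mathbb P$. The map $y\mapsto e^{-y}$ preserves Hausdorff dimension, so the definition of $d_1(\kappa)$ and Theorem 2.1(i) give the two claims. $\Box$

## 5 Conclusions and Extensions

For constant volatility bounds, we have found the minimal dimension of the terminal law to leading order for wide bands, and the order of its deficit for narrow bands. For deterministic bounds in one dimension, we have found exactly when atoms and singular parts can occur.

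Three questions remain. We do not determine $d_n(\kappa)$ at a fixed $\kappa>1$. We also do not know whether $(n-d_n(\kappa))/(\kappa-1)^2$ converges as $\kappa\to1$. Finally, in an incomplete Itô market our results apply to the minimal martingale density, whose volatility is the Sharpe ratio. They do not directly cover a general least favorable density, since its risk premium for non-traded risk need not obey a known bound.

## A Appendix

### A.1 Proof of Lemma 2.2

Let $b(r)=r+(n-1)/r$. The function $D=D_n$ satisfies $D'=1-bD$, $D(0+)=0$ and $D'(0+)=1/n$, and it tends to $0$ at infinity. Let $r_*$ be the first zero of $D'$, and put $D_*=D(r_*)$. Since $D_*\le r_*$ and $D_*=1/b(r_*)\le1/r_*$, we have $D_*\le1$. Also $0\ge D''(r_*)=-b'(r_*)D_*$. As $b'$ is non-decreasing, it follows that $b'\ge0$ on $[r_*,\infty)$.

Set $q=D$ on $[0,r_*]$, and continue $q$ by solving $\kappa^2q'=1-bq$. With $w(r)=r^{(n-1)/\kappa^2}e^{r^2/(2\kappa^2)}$, this means
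$$q(r)=D_*\frac{w(r_*)}{w(r)}+\frac1{\kappa^2}\int_{r_*}^r\frac{w(u)}{w(r)}\,du>0,\qquad r\ge r_*.\tag{A.1}$$
Both one-sided derivatives of $q$ vanish at $r_*$, so $q\in C^1$. On $[r_*,\infty)$ we have $\kappa^2(wq')'=-wb'q\le0$, so $q'\le0$ there. Hence $0\le q\le D_*$. Taking $\kappa=1$ shows that $D_*=\max D$, and so $1/\gamma=D_*\sqrt{\pi/2}$.

Define $\Phi(x)=\int_0^{|x|}q(r)\,dr$. Near the origin it is a smooth function of $|x|^2$. Thus $\Phi\in C^2$, and $|\nabla\Phi|\le1$.

(a) Let $r=|x|>0$ and $e=x/r$. Then
$$\mathcal G_A\Phi(x)=(e^\top Ae)\,q'+(\operatorname{tr}A-e^\top Ae)\,\frac qr+rq\ \ge\ (e^\top Ae)\,q'+bq.$$
For $r\le r_*$ we have $q'\ge0$, and the right-hand side is at least $q'+bq=1$. For $r\ge r_*$ we have $q'\le0$, and it is at least $\kappa^2q'+bq=1$. The origin is covered by continuity.

(b) Take $\Sigma(x)=I+(\varsigma(r)-1)ee^\top$. Here $\varsigma=1$ on $[0,r_*]$, $\varsigma=\kappa$ on $[r_*+\epsilon,\infty)$, and $\varsigma$ is linear in between. Then $\mathcal G_{\Sigma^2}\Phi=\varsigma^2q'+bq$. This equals $1$ outside the layer $r_*<r<r_*+\epsilon$, and is at most $1+\kappa^2|q'|$ inside it. Since $q'(r_*)=0$, it suffices to take $\epsilon\le1$ small enough.

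(c) The first term in (A.1) has integral at most
$$D_*e^{r_*^2/(2\kappa^2)}\int_0^\infty e^{-r^2/(2\kappa^2)}\,dr\le\kappa/\gamma+K.$$
Since $r^2-u^2\ge r(r-u)$ for $0\le u\le r$, the second term is at most $\min\{r,2/r\}$. This gives the upper bound. For $|x|=R=\kappa\log\kappa$ and large $\kappa$, the first term alone gives
$$\Phi(x)\ge D_*\Big(\frac{r_*}R\Big)^{(n-1)/\kappa^2}\int_{r_*}^Re^{-r^2/(2\kappa^2)}\,dr\ge\kappa/\gamma-K.\qquad\Box$$

### A.2 On the Small-Ball Exponent

We check that, for large $\kappa$, a small-ball estimate valid on all of $\mathcal S_n(\kappa)$ has exponent at most $K/\kappa$.

Run the feedback $\Sigma$ with target $0$ and no restarts, so that $X_t=Y_t/\sqrt{1-t}$. On the ball $|x|\le\kappa$, put $\Psi(x)=\int_{|x|}^\kappa q(r)\,dr\le\kappa$. Then
$$\mathcal G_{\Sigma^2}(\Psi^2)\ge-4\Psi+2\varsigma^2q^2 .$$
By (A.1), $q\ge1/K$ on $[r_*,\kappa]$. For $|x|\ge r_*+1$ we have $\varsigma=\kappa$, so the right-hand side is non-negative. For $|x|\le r_*+1$ we have $\Psi\ge\kappa/K$. In both cases, $\mathcal G_{\Sigma^2}(\Psi^2)\ge-(K/\kappa)\Psi^2$.

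Hence $(1-t)^{-K/(2\kappa)}\Psi(X_t)^2$, stopped when $|X_t|=\kappa$, is a submartingale on $[0,1)$. Since $\Psi$ is largest at $0$ and vanishes on the boundary,
$$\mathbb P\{|Y_t|\le\kappa\sqrt{1-t}\}\ge(1-t)^{K/(2\kappa)}.$$
Chebyshev's inequality for $Y_1-Y_t$, conditionally on $\mathcal F_t$, then gives
$$\mathbb P\{|Y_1|\le3\sqrt n\,\kappa r\}\ge\tfrac34\,r^{K/\kappa},\qquad0<r\le1.$$
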